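# Rank and Edge Complexity in Approximation Schemes for Many Linear Objectives Combined into One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimizing $h(f_1(x),\dots,f_m(x))$ over $X\subseteq\{0,1\}^d$, where the $f_i$ are linear with nonnegative integer coefficients and the exact problem over $X$ is solvable in pseudo-polynomial time. Mittal and Schulz (2013a) obtained a fully polynomial-time approximation scheme (FPTAS) when $m$ is fixed and $h$ is monotone with bounded growth. Under the same assumption on $X$, we find a $(1+\epsilon)$-approximate solution in time $(cm\ell L/\epsilon)^{O(r)}$ times a polynomial of fixed degree. Here $r\le m$ is the rank of the $f_i$, $L$ is the bit length of their values, and $\ell\le d$ is a given bound on the Hamming distance between adjacent vertices of $\operatorname{conv}(X)$. The function $h$ need only change by a factor of at most $\lambda^c$ when each argument changes by a factor of at most $\lambda$. Hence there is an FPTAS for any number of objectives of fixed rank, and min-max spanning tree with $m$ arbitrary nonnegative cost scenarios has a deterministic scheme with running time $(m/\epsilon)^{O(m)}$ times a fixed polynomial. We also show that the exponent of $\ell$ must be linear in $r$ if $X$ is accessible only through its exact problem.

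*Subject classifications:* analysis of algorithms; combinatorial optimization; multiple criteria.

## 1. Introduction

Suppose that the edges of a graph have $m$ cost functions, one for each scenario, and that we want a spanning tree whose worst cost is as small as possible. For fixed $m$ this problem has an FPTAS, that is, a $(1+\epsilon)$-approximation algorithm whose running time is polynomial in the input size and in $1/\epsilon$. The standard scheme, however, raises the size of the graph to a power proportional to $m$. It does so even when all scenarios are generated by three underlying factors.

This is an instance of the problem

$$\text{minimize (or maximize) } g(x)=h(f_1(x),\dots,f_m(x)),\qquad x\in X\subseteq\{0,1\}^d, \tag{1}$$

where $f(x)=Ax$ for a nonzero matrix $A\in\mathbb Z_+^{m\times d}$. Write $|\pi|$ for the size of the instance, and put $L=1+\lceil\log_2(d\max_{i,j}a_{ij})\rceil$.

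The main theorem of Mittal and Schulz (2013a, Theorem 3.3) gives an FPTAS for (1) under three assumptions:

- The *exact problem*, which asks whether some $x\in X$ has a prescribed linear weight, is solvable in pseudo-polynomial time.
- The function $h$ is monotone, and $h(\lambda y)\le\lambda^ch(y)$ for all $\lambda>1$ and a fixed $c$.
- The number $m$ is fixed.

Its running time has the form $(dL/\epsilon)^{O(m)}|\pi|^{O(1)}$.

We keep the first assumption, drop the third, and weaken the second to

$$h(y')\le\lambda^c h(y)\quad\text{whenever } y,y'\in f(X),\ \lambda\ge1,\ \text{and } y/\lambda\le y'\le\lambda y. \tag{2}$$

Our main result, Theorem 4.3, gives the running time

$$(cm\ell L/\epsilon)^{O(r)}\,|\pi|^{O(1)}. \tag{3}$$

Here $r$ is the rank of $A$, and $\ell$ is a given bound on the number of coordinates in which adjacent vertices of $\operatorname{conv}(X)$ differ. When a monotone norm is minimized, $c$ and $L$ drop out.

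Since $r\le m$ and $\ell=d$ is always allowed, (3) contains the earlier theorem. It improves both the exponent, from $m$ to $r$, and the base, where $d$ gives way to $\ell$. For spanning trees, $\ell=2$.

### 1.1. Examples of Problems

**1.1.1. Spanning Trees with Many Objectives.** For min-max spanning tree with $m$ nonnegative cost scenarios, we obtain a deterministic scheme with running time $(m/\epsilon)^{O(m)}|\pi|^{O(1)}$. For fixed $m$, this is an FPTAS whose degree in $|\pi|$ does not depend on $m$. For fixed $\epsilon$, it is polynomial up to $m=O(\log|\pi|/\log\log|\pi|)$. See §5.

**1.1.2. Many Objectives of Fixed Rank.** If $r$ is fixed and the exact problem is pseudo-polynomial, we obtain an FPTAS for the maximum, minimum, or product of any number of nonnegative linear functions, and for sums of their ratios. See §6.

This does not follow by applying the earlier theorem to a basis of the row space, because negative multipliers destroy the conditions on $h$. Nor can one always factor $A$ into nonnegative matrices of fixed inner dimension. The $m\times m$ matrix $a_{ij}=(i-j)^2$ has rank at most three, but its rows have $m$ different supports, so such a factorization needs dimension at least $\log_2m$.

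### 1.2. Related Work

The theorem of Mittal and Schulz rests on the approximate Pareto-optimal frontiers of Papadimitriou and Yannakakis (2000). Ackermann et al. (2007) and Aissi et al. (2007) use such frontiers in related ways. The "low-rank" schemes of Mittal and Schulz (2013b) and Goyal and Ravi (2013) assume that the objective is monotone in a fixed number of linear forms. Our use of rank needs no such assumption.

For makespan on $m$ unrelated machines, a running time of $(m/\epsilon)^{O(m)}$ times a fixed polynomial is already known (Jansen and Porkolab 2001).

For bases of arbitrary matroids, Grandoni et al. (2014) give a multicriteria scheme with running time $d^{O(m^2/\epsilon)}$. We use their idea of fixing heavy elements and rounding within a face of low dimension. Bansal and Nagarajan (2016) and Linhares and Swamy (2016) obtain randomized time $d^{O(m^{1.5}/\epsilon)}$. For two criteria, Hassin and Levin (2004) treat trees, and Doron-Arad et al. (2026) treat matroids, with fixed degree in $d$ and exponential dependence on $1/\epsilon$. These algorithms need no exact problem, and several keep one criterion exact, which ours does not.

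Taziki and Vakilian (2026) cite work of Mittal, Makarychev, and Hajiaghayi, dated 2027, on fixed-parameter algorithms and lower bounds for multicriteria matroid bases. We have not seen that paper. Our matroid corollary may overlap with it, and we claim no priority for fixed-parameter tractability on matroids as such. The main theorem here concerns arbitrary sets $X$ with a pseudo-polynomial exact problem.

The closest technique is that of Eisenbrand et al. (2024). For matroids with integer weights in $[-\Delta,\Delta]^m$, they prove a proximity bound of $(m\Delta)^{O(m)}$. For linear matroids, they then find a basis of prescribed weight in randomized time $(m\Delta)^{O(m^2)}d^{O(1)}$. We borrow their way of calling the exact problem inside a Hamming ball. Their bound does not give (3), since rounding general weights leaves $\Delta$ of order $d/\epsilon$.

The parameter $\ell$ is the *edge complexity* of Onn and Rozenblit (2012), who use it for convex maximization with small weights.

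### 1.3. Overview of the Framework

The factor $d^{O(m)}$ arises because a solution may contain $d$ elements, so that weights must be kept to precision $\epsilon/d$. Within Hamming distance $K$ of a known vector, precision $\epsilon/K$ is enough. The scheme has three stages:

1. Select and scale $r$ objectives that control all the others.
2. Compute $(r\ell/\epsilon)^{O(r)}$ *centers* such that every relevant objective vector is nearly attained within distance $K=(r\ell/\epsilon)^{O(1)}$ of a center.
3. Search around each center by solving exact problems.

The main work is in the second stage. After the preliminaries in §2, we carry it out in §3 and prove the main theorem in §4. Applications follow in §§5 and 6, and the lower bound in §7.

## 2. Preliminaries on Exact Problems and Polytopes

Throughout, $X\neq\emptyset$, $P=\operatorname{conv}(X)$, and $0<\epsilon\le1/2$. The vertices of $P$ are the points of $X$. For $J\subseteq\{1,\dots,d\}$ and $y\in X$, let $P[J,y]$ be the face $\{x\in P:x_J=y_J\}$. For $z\in\{0,1\}^d$, the function $\|x-z\|_1$ is affine on $[0,1]^d$.

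**Definition 2.1.** The *edge complexity* of $X$ is the largest value of $\|x-y\|_1$ over adjacent vertices $x,y$ of $P$. We are given an integer upper bound $\ell\ge1$ on it.

**Definition 2.2.** The *exact problem* asks, for $p\in\mathbb Z_+^d$ and $C\in\mathbb Z_+$, whether some $x\in X$ has $p\cdot x=C$. It is *pseudo-polynomial* if it can be solved in time polynomial in $|\pi|$ and $\|p\|_\infty$.

In §§2–4 we assume that the exact problem is pseudo-polynomial and that two values of $g$ can be compared in polynomial time. Constants in exponents depend only on the degrees of these two polynomials. All our reductions are deterministic. A Monte Carlo exact algorithm gives a Monte Carlo scheme by repetition.

**Lemma 2.3.** *Suppose we are given a fixed number of linear equations with integer coefficients of absolute value at most $M\ge1$, and prescribed values for some coordinates. In time polynomial in $|\pi|$ and $M$, we can find an $x\in X$ that meets these conditions, or report that none exists. We can also minimize a linear function with such coefficients subject to the conditions.*

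*Proof.* Prescribing $x_F=z_F$ is the single equation $\sum_{j\in F}|x_j-z_j|=0$. Try every value of $\sum_jx_j$, and add $M$ times this further equation to each of the others. All coefficients now lie in $[0,2M]$. Reject if a right-hand side lies outside $[0,2Md]$. Otherwise combine the equations into one, as digits in base $2Md+1$.

This decides feasibility. Prescribing coordinates one at a time yields a solution. To minimize, try all $2Md+1$ objective values. □

In particular, our assumptions are inherited by every face obtained by fixing coordinates.

We use three standard facts about polytopes.

- **(F1)** The edge directions at a vertex span the direction space of the polytope. A vertex that does not minimize a linear function has a neighbor of smaller value.
- **(F2)** If $B$ has $r$ rows, every vertex of $\{x\in Q:Bx=b\}$ lies in a face of $Q$ of dimension at most $r$.
- **(F3)** The set of minimizers of a linear function over a Minkowski sum is the sum of its sets of minimizers over the summands.

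## 3. A Proximity Theorem

In this section, $1/\epsilon$ is an integer, and $B$ is an $r\times d$ matrix whose entries are multiples of $\epsilon/d$ in $[0,1]$.

### 3.1. Moving Along Short Edges

The first lemma describes the parametric simplex path of Gass and Saaty (1955).

**Lemma 3.1.** *Let $G$ be a face of $P$, let $\varphi,\psi$ be affine functions, and let the vertex $z$ minimize $\varphi$ over $G$. There is a path of edges of $G$ from $z$ to a minimizer of $\psi$ over $G$, along which $\psi$ strictly decreases, and on which each vertex minimizes $\varphi+\lambda\psi$ over $G$ for some $\lambda\ge0$.*

*Proof.* Suppose that the current vertex does not minimize $\psi$. Take the largest $\lambda\ge0$ for which it minimizes $\varphi+\lambda\psi$. The minimizers for this $\lambda$ form a face that also contains a vertex with smaller $\psi$. By (F1), the current vertex has a neighbor in that face with smaller $\psi$. Move there and repeat. □

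**Lemma 3.2.** *Let $y,z\in X$, and suppose that $z$ minimizes a linear function $\varphi$ over $P[J,z]$. Then some vertex $x$ that minimizes $\varphi$ over $P[J,y]$ satisfies $\|x-z\|_1\le\ell\|y_J-z_J\|_1$.*

*Proof.* Let $G$ be the face on which $x_j=z_j$ for all $j\in J$ with $y_j=z_j$. Put $\psi(x)=\|x_J-y_J\|_1$. On $G$, this function is zero exactly on $P[J,y]$ and is largest exactly on $P[J,z]$. Thus $z$ minimizes $\varphi-\Lambda\psi$ over $G$ for large $\Lambda$.

Apply Lemma 3.1 to $\varphi-\Lambda\psi$ and $\psi$. Since $\psi$ is integral on vertices, the path has at most $\psi(z)$ edges. Its last vertex lies in $P[J,y]$ and minimizes $\varphi$ there. □

**Lemma 3.3.** *On a face of $P$ of dimension at most $r$, at most $r\ell$ coordinates are nonconstant.*

*Proof.* By (F1), the direction space of the face is spanned by at most $r$ edge directions. Each has at most $\ell$ nonzero entries. □

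### 3.2. Averaging and Merging

We will approximate an unknown objective vector by the average of $q$ solutions to weighted-sum problems. Trying all $q$-tuples of weight vectors would be too expensive. The next lemma shows that $q^{O(r)}$ tuples suffice. Its last step is two-point sampling (Chor and Goldreich 1989).

Let $q\ge r$ be prime, and let $W=\{w\in\mathbb Z^r:\|w\|_\infty\le2q^2\}$. A *sample* is a tuple $(w^1,\dots,w^q)$ of the form

$$w^t=\theta+\big((\alpha+t\beta)\bmod q\big),$$

where $\theta\in\mathbb Z^r$, $\|\theta\|_\infty\le q^2$, and $\alpha,\beta\in\{0,\dots,q-1\}^r$. Its members lie in $W$, and there are $q^{O(r)}$ samples.

**Lemma 3.4.** *Let $u:W\to[-U,U]^r$ satisfy $w\cdot u(w)\le0$ for all $w\in W$. Then some sample satisfies*

$$\Big\|\frac1q\sum_{t}u(w^t)\Big\|_\infty\le4U\sqrt{r/q}.$$

*Proof.* Scale so that $U=1$. For real $\theta\in[-q^2,q^2]^r$, let $\bar u(\theta)$ be the mean of $u(\lfloor y\rfloor)$ for $y$ uniform in $\theta+[0,q)^r$. The map $\theta\mapsto q^2\bar u(\theta)$ is continuous and sends $[-q^2,q^2]^r$ into itself. By Brouwer's theorem, it has a fixed point $\theta^*$.

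Every $w$ that contributes to $\bar u(\theta^*)$ has $\|w-\theta^*\|_\infty\le q$, so

$$\theta^*\cdot u(w)\le(\theta^*-w)\cdot u(w)\le rq.$$

Averaging gives $q^2\|\bar u(\theta^*)\|_2^2\le rq$. Hence $\|\bar u(\theta^*)\|_2\le\sqrt{r/q}$.

Let $\theta=\lfloor\theta^*\rfloor$. The boxes at $\theta$ and $\theta^*$ share at least a fraction $1-r/q$ of their volume. Therefore

$$\|\bar u(\theta)-\bar u(\theta^*)\|_\infty\le2r/q\le2\sqrt{r/q}.$$

For independent uniform $\alpha$ and $\beta$, the $w^t$ are pairwise independent and uniform on $\theta+\{0,\dots,q-1\}^r$. Thus

$$\mathbb E\,\Big\|\frac1q\sum_tu(w^t)-\bar u(\theta)\Big\|_2^2\le r/q.$$

Choose $\alpha,\beta$ for which the squared norm is at most $r/q$, and add the three estimates. □

The fixed point is used only in the analysis, because the algorithm tries every sample.

The next lemma moves $q$ solutions close to a common center. It preserves prescribed coordinates of each solution and nearly preserves their average objective vector.

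**Lemma 3.5.** *Let $N\subseteq\{1,\dots,d\}$, and let $z^1,\dots,z^q\in X$ each have at most $n$ ones in $N$. Put $R=q\ell(r+2n)$. In time polynomial in $|\pi|$, $q$, and $1/\epsilon$, we can compute a vector $z\in\{0,1\}^d$ for which there exist points $y^t\in P[N,z^t]$ with*

$$\Big\|\frac1q\sum_tB(y^t-z^t)\Big\|_\infty\le\epsilon\qquad\text{and}\qquad\|y^t-z\|_1\le n+R\quad\text{for all }t.$$

*Proof.* We maintain a set $F$ disjoint from $N$, and binary values $z_F$, such that all the faces

$$Q_t=\{x\in P:x_N=z^t_N,\ x_F=z_F\}$$

are nonempty. Let $\rho$ be the minimum of $\|\frac1q\sum_tB(y^t-z^t)\|_2$ over $y^t\in Q_t$. Initially $F=\emptyset$ and $\rho=0$.

We claim that if more than $R$ coordinates lie outside $N\cup F$, one of them can be fixed without increasing $\rho$.

Let $b=\sum_tBy^t$ for a tuple that attains $\rho$. Take a vertex $y$ of $\{x\in Q_1+\dots+Q_q:Bx=b\}$. By (F2), it lies in a face of the Minkowski sum of dimension at most $r$. By (F3), this face is $G_1+\dots+G_q$, where $G_t$ is the set of minimizers over $Q_t$ of one common linear function $\varphi$. Each $G_t$ has dimension at most $r$. Decomposing $y$ shows that $\rho$ is attained by points $y^t\in G_t$.

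Choose a vertex $v^1$ of $G_1$. Lemma 3.2, with $J=N\cup F$, gives vertices $v^t\in G_t$ with $\|v^t-v^1\|_1\le2n\ell$. By Lemma 3.3, at most $r\ell$ coordinates vary on each $G_t$. Hence, outside a set of at most $R$ coordinates, every point of every $G_t$ agrees with $v^1$. Any other coordinate $j\notin N\cup F$ can be fixed to $v^1_j$. This proves the claim.

The algorithm repeats the following step while more than $R$ coordinates lie outside $N\cup F$. It tries every such coordinate with both values and discards the choices that make some $Q_t$ empty. For each remaining choice, it estimates the new $\rho$ from above to within $\epsilon/d$, using Lemma A.1. It takes the choice with the smallest estimate.

By the claim, each step increases $\rho$ by at most $\epsilon/d$, so $\rho\le\epsilon$ at the end. Set $z_j=0$ outside $F$. Every point of $Q_t$ is then within distance $n+R$ of $z$. □

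### 3.3. Construction of the Centers

**Theorem 3.6.** *In time $(r\ell/\epsilon)^{O(r)}|\pi|^{O(1)}$, we can compute an integer $K=(r\ell/\epsilon)^{O(1)}$ and a set $Z\subseteq\{0,1\}^d$ of size $(r\ell/\epsilon)^{O(r)}$ with the following property. For every $x^*\in X$ with $Bx^*\le\mathbf 1$, there are $x\in X$ and $z\in Z$ such that*

$$\|B(x-x^*)\|_\infty\le4\epsilon\qquad\text{and}\qquad\|x-z\|_1\le K.$$

*Proof.* Set

$$\delta=\frac{\epsilon}{r\ell},\qquad k=\frac{2r\ell}{\delta},\qquad\tau=\frac{\epsilon}{2k\ell},\qquad n=\frac{5r\ell}{\tau},\qquad U=8r\ell.$$

Let $q$ be a prime between $16rU^2/\epsilon^2$ and $32rU^2/\epsilon^2$. Put $R=q\ell(r+2n)$ and $K=n+R+k\ell+r\ell$.

Let $s_j$ be the sum of column $j$ of $B$, and call $s\cdot x$ the *size* of $x$. Define

$$H=\{j:s_j>\delta\},\qquad N=\{j:s_j>\tau\}.$$

Then $H\subseteq N$. Every $x^*$ in the statement has size at most $r$. Compute a solution $x^0$ of minimum size. If its size exceeds $r$, there is nothing to prove.

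*Step 1: The centers.* For each $w\in W$, we choose a vertex $z(w)$ of $P[H,x^0]$ and a number $\lambda_w\ge0$ such that

- (a) $z(w)$ minimizes $w\cdot Bx+\lambda_w\,s\cdot x$ over $P[H,x^0]$;
- (b) $s\cdot z(w)\le5r\ell$;
- (c) $\lambda_w=0$ or $s\cdot z(w)\ge4r\ell$.

To see that they exist, apply Lemma 3.1 on this face with $\varphi(x)=w\cdot Bx$ and $\psi(x)=s\cdot x$. Take the first vertex on the path whose size is at most $5r\ell$. If it is the initial vertex, use $\lambda_w=0$. Otherwise (c) holds because an edge of this face changes the size by at most $\ell\delta\le1$.

To compute them, use Lemma 2.3 to list all pairs $(s\cdot x,\,w\cdot Bx)$ attained by vertices of the face, with a solution for each. After scaling by $d/\epsilon$, the coefficients are integers bounded by a polynomial in $d$, $q$, and $1/\epsilon$. For each pair, condition (a) is an explicit system of linear inequalities in the single unknown $\lambda_w$.

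By (b), each $z(w)$ has at most $n$ ones in $N$. For every sample, apply Lemma 3.5 to $z(w^1),\dots,z(w^q)$, and put the resulting center into $Z$. Both $|W|$ and the number of samples are $q^{O(r)}$, which gives the stated size and running time.

The remaining steps are analysis only. Fix $x^*$.

*Step 2: Inserting the heavy elements of $x^*$.* Both $x^0$ and $x^*$ have at most $r/\delta$ ones in $H$. By Lemma 3.2, there is a vertex $x(w)$ that minimizes $w\cdot Bx+\lambda_w\,s\cdot x$ over $P[H,x^*]$ and satisfies

$$\|x(w)-z(w)\|_1\le k. \tag{4}$$

The sizes of $x(w)$ and $z(w)$ differ by at most $r$ on $H$, and by at most $k\delta=2r\ell$ outside $H$. Hence $s\cdot x(w)\le8r\ell$. If $\lambda_w>0$, then also $s\cdot x(w)\ge r\ell\ge s\cdot x^*$.

Put $u(w)=B(x(w)-x^*)$, so that $\|u(w)\|_\infty\le U$. Comparing the minimizer $x(w)$ with $x^*$ gives

$$w\cdot u(w)\le\lambda_w\big(s\cdot x^*-s\cdot x(w)\big)\le0.$$

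By Lemma 3.4, there is a sample for which the solutions $x^t=x(w^t)$ satisfy

$$\Big\|\frac1q\sum_tB(x^t-x^*)\Big\|_\infty\le\epsilon. \tag{5}$$

Write $z^t=z(w^t)$. Let $z\in Z$ be the center of this sample, and let $y^t$ be the points given by Lemma 3.5.

*Step 3: Transferring the changes to the center.* Write $y^t$ as a convex combination of vertices of $P[N,z^t]$. By (4) and Lemma 3.2 with $\varphi=0$, each of these vertices is within distance $k\ell$ of a vertex of $P[N,x^t]$. The same convex combination of the new vertices is a point $\hat y^t\in P[N,x^t]$ with $\|\hat y^t-y^t\|_1\le k\ell$.

The vector $\Delta^t=(\hat y^t-y^t)-(x^t-z^t)$ vanishes on $N$ and has $\|\Delta^t\|_1\le2k\ell$. Therefore $\|B\Delta^t\|_\infty\le2k\ell\tau=\epsilon$.

Let $\bar x=\frac1q\sum_t\hat y^t$. Since $H\subseteq N$, this point lies in $P[H,x^*]$. We have

$$\hat y^t-x^*=\Delta^t+(y^t-z^t)+(x^t-x^*).$$

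Averaging this identity and using Lemma 3.5 and (5) gives

$$\|B(\bar x-x^*)\|_\infty\le3\epsilon.$$

The triangle inequality gives $\|\bar x-z\|_1\le n+R+k\ell$.

*Step 4: Rounding.* Let $x'$ be a vertex of $\{x\in P[H,x^*]:Bx=B\bar x\}$ that minimizes the affine function $\|x-z\|_1$. By (F2), it lies in a face of $P[H,x^*]$ of dimension at most $r$. Let $x\in X$ be any vertex of that face.

By Lemma 3.3, $x$ and $x'$ differ in at most $r\ell$ coordinates, none of which is in $H$. Hence $\|B(x-x')\|_\infty\le r\ell\delta=\epsilon$, and $\|x-z\|_1\le\|\bar x-z\|_1+r\ell\le K$. □

## 4. The General Formulation of the Approximation Scheme

We first search the balls around the centers, aggregating constraints as Eisenbrand et al. (2024, §3.1) do.

**Lemma 4.1.** *Let $B\ge0$ be a rational $r\times d$ matrix of encoding length polynomial in $|\pi|$. In time $(r\ell/\epsilon)^{O(r)}|\pi|^{O(1)}$, we can compute $S\subseteq X$ such that, for every $x^*\in X$ with $Bx^*\le\mathbf1$, some $x\in S$ satisfies $\|B(x-x^*)\|_\infty\le\epsilon$.*

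*Proof.* Let $\eta=1/\lceil7/\epsilon\rceil$. If a column of $B$ has an entry greater than one, fix its variable to zero and replace the column by zero. If no solution remains, return $S=\emptyset$.

Round all entries down to multiples of $\eta/d$, obtaining $B'$. Then $B'x^*\le\mathbf1$, and $\|(B-B')(x-x^*)\|_\infty\le\eta$ for every binary $x$. Apply Theorem 3.6 to $B'$ with accuracy $\eta$.

Let $\tilde B=\lfloor KB'/\eta\rfloor$ and $M=2K^2/\eta+1$. Put $p=\sum_iM^{i-1}\tilde B_i$, where $\tilde B_i$ is row $i$ of $\tilde B$. If $\|x-z\|_1\le K$, the entries of $\tilde B(x-z)$ have absolute value at most $(M-1)/2$. In that case the integer $p\cdot(x-z)$ determines $\tilde B(x-z)$ and has absolute value less than $M^m$ with $m$ replaced by the number $r$ of rows, that is, less than $M^r$.

For each $z\in Z$ and all integers $\kappa,C$ with $0\le\kappa\le K$ and $|C|<M^r$, use Lemma 2.3 to look for $x\in X$ with

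$$\|x-z\|_1=\kappa,\qquad p\cdot(x-z)=C.$$

Let $S$ consist of the solutions found. Since $\|p\|_\infty\le M^r$, the running time is as claimed.

Given $x^*$, take $x$ and $z$ from Theorem 3.6. The search returns some $x''$ with $\|x''-z\|_1\le K$ and $\tilde Bx''=\tilde Bx$. Since $\|x''-x\|_1\le2K$, we have $\|B'(x''-x)\|_\infty\le2\eta$. The total error is at most $\eta+4\eta+2\eta\le\epsilon$. □

We now pass from $r$ objectives to all $m$. The resulting set is an approximate Pareto-optimal frontier for every choice of which objectives to minimize and which to maximize.

**Lemma 4.2.** *In time $(m\ell L/\epsilon)^{O(r)}|\pi|^{O(1)}$, we can compute $S\subseteq X$ such that, for every $x^*\in X$, some $x\in S$ satisfies*

$$|f_i(x)-f_i(x^*)|\le\epsilon f_i(x^*)\qquad\text{for }i=1,\dots,m.$$

*Proof.* Consider every set $I$ of $r$ rows and every choice of scales $v_i\in\{1,2,4,\dots,2^{L-1}\}$ for $i\in I$. There are at most $(mL)^r$ choices. For each, apply Lemma 4.1 with accuracy $\epsilon/(2r)$ to the rows $A_i/v_i$, $i\in I$. Let $S$ be the union of the results.

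Given $x^*$, let $v_i$ be the smallest scale with $v_i\ge f_i(x^*)$, for every $i\le m$. The matrix with rows $A_i/v_i$ has rank $r$. Choose $I$ for this matrix by Lemma A.2. The corresponding call returns an $x$ with $|f_i(x)-f_i(x^*)|\le\epsilon v_i/2$ for all $i\le m$.

If $f_i(x^*)\ge1$, then $v_i\le2f_i(x^*)$, as required. If $f_i(x^*)=0$, then $v_i=1$, and integrality forces $f_i(x)=0$. □

These lemmas yield the main theorem.

**Theorem 4.3.** *Let $X\subseteq\{0,1\}^d$ have a pseudo-polynomial exact problem and edge complexity at most a given $\ell$. Let $A\in\mathbb Z_+^{m\times d}$ have rank $r\ge1$, and suppose that values of $g(x)=h(Ax)$ can be compared in polynomial time.*

1. *If $h\ge0$ satisfies (2) for a given $c\ge1$, then both versions of (1) can be approximated within a factor $1+\epsilon$ in time $(cm\ell L/\epsilon)^{O(r)}|\pi|^{O(1)}$.*
2. *If $h$ is a seminorm that is monotone on $\mathbb R_+^m$, with given rational values $h(e_i)$ on the unit vectors, then the minimum can be approximated within a factor $1+\epsilon$ in time $(m\ell/\epsilon)^{O(r)}|\pi|^{O(1)}$.*

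*Proof.* For part 1, apply Lemma 4.2 with accuracy $\epsilon'=\epsilon/(2c)$, and return the best solution in $S$. Let $x^*$ be optimal, and put $\lambda=1/(1-\epsilon')$. Some $x\in S$ satisfies $f(x^*)/\lambda\le f(x)\le\lambda f(x^*)$. By (2), each of $g(x)$ and $g(x^*)$ is at most $\lambda^c$ times the other, and $\lambda^c\le1/(1-\epsilon/2)\le1+\epsilon$.

For part 2, let $B$ have rows $h(e_i)A_i$. Monotonicity and the triangle inequality give

$$\|Bx^*\|_\infty\le g(x^*),\qquad g(x)\le g(x^*)+m\|B(x-x^*)\|_\infty. \tag{6}$$

If $B=0$, every solution is optimal. Otherwise let $b_{\min}$ and $b_{\max}$ be the smallest and largest positive entries of $B$. Try every set $I$ of $r$ rows and each of the polynomially many powers of two $v\in[b_{\min}/2,\,2db_{\max}]$. Apply Lemma 4.1 to $B_I/v$ with accuracy $\epsilon/(2mr)$, and return the best solution found.

For the analysis, take $I$ from Lemma A.2. If $Bx^*\ne0$, take $v$ with $v/2\le\|Bx^*\|_\infty\le v$. Otherwise take $v\le b_{\min}$. We obtain an $x$ with $\|B(x-x^*)\|_\infty\le\epsilon v/(2m)$. In the first case, (6) gives $g(x)\le(1+\epsilon)g(x^*)$. In the second, $\|Bx\|_\infty<b_{\min}$, so $Bx=0$ and $x$ is optimal. □

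If the entries of $A$ are polynomially bounded in $d$, then $L$ can also be dropped from part 1, because $(\ln d)^k\le k!\,d$ for every positive integer $k$.

## 5. Approximation Schemes for Spanning Trees and Related Problems

Adjacent bases of a matroid differ by one exchange (see Onn and Rozenblit 2012, proof of Theorem 4.1), so $\ell=2$. The exact problem has a deterministic pseudo-polynomial algorithm for spanning trees (Barahona and Pulleyblank 1987). It has a randomized one for bases of a matroid with a given linear representation (Camerini et al. 1992).

**Corollary 5.1.** *Consider spanning trees with $m$ nonnegative integer cost functions. The maximum of the costs, or any seminorm of them as in Theorem 4.3, can be minimized within a factor $1+\epsilon$ in deterministic time $(m/\epsilon)^{O(m)}|\pi|^{O(1)}$. Their product can be minimized or maximized within this factor in time $(mL/\epsilon)^{O(m)}|\pi|^{O(1)}$. With randomization, the same bounds hold for bases of represented linear matroids.*

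The randomized bounds also hold when $X$ consists of the vertex sets of the matchings in a graph, with costs on the vertices. To see this, suppose that two such sets $x,y$ differ in more than two vertices. The symmetric difference of their matchings then contains at least two paths. Switching one path gives two other solutions with sum $x+y$, so $x$ and $y$ are not adjacent. Thus $\ell=2$ is valid. The exact problem reduces to exact weighted matching, which has a randomized pseudo-polynomial algorithm (Mulmuley et al. 1987).

**Remark 5.2.** Knapsack sets and paths in acyclic digraphs can have long edges. For them, standard divide and conquer gives Lemma 4.1, and hence Theorem 4.3, without the factor $\ell$.

Round $B$ as in that lemma, so that all values lie in $\{0\}\cup[\eta/d,d]$. Put $T=1+\lceil\log_2d\rceil$, and form geometric cells of ratio $1+\eta/T$ in each coordinate, keeping zero separate. For knapsack, merge subsets along a balanced binary tree on the items, and keep the lightest subset in each cell. For paths, start with paths of at most one arc and concatenate in pairs for $T-1$ rounds, keeping one path per cell and pair of endpoints. Every solution is matched within a factor $(1+\eta/T)^T\le e^\eta$ in each coordinate. The running time is $((1+\log d)/\epsilon)^{O(r)}|\pi|^{O(1)}$, which is at most $(r/\epsilon)^{O(r)}|\pi|^{O(1)}$.

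## 6. FPTASes for Many Objectives of Fixed Rank

Condition (2) holds with $c=1$ for the maximum and the minimum, with $c=m$ for the product, and with $c=2$ for a sum of ratios. Taking $\ell=d$ gives the following.

**Corollary 6.1.** *Suppose that the exact problem is pseudo-polynomial and that $A\in\mathbb Z_+^{m\times d}$ has fixed rank, with $m$ part of the input. There is an FPTAS for minimizing or maximizing each of $\max_if_i$, $\min_if_i$, and $\prod_if_i$. The same is true of $\sum_if_{2i-1}/f_{2i}$ if the denominators are positive on $X$.*

This covers spanning trees, knapsack sets, and paths in acyclic digraphs. With randomization, it covers perfect matchings.

For a further example, consider assortment optimization under a mixture of logits. The data are nonnegative rationals with $v_{i0}>0$, and the revenue is

$$\sum_{i=1}^m\lambda_i\,\frac{\sum_{j\ge1}w_jv_{ij}x_j}{v_{i0}+\sum_{j\ge1}v_{ij}x_j}.$$

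Add a coordinate fixed to one for the constants $v_{i0}$, and scale the data to integers. If the preference matrix $(v_{ij})_{i,j\ge1}$ has rank $r_0$, the numerators and denominators together have rank at most $2r_0+1$.

**Corollary 6.2.** *Assortment optimization under a mixture of logits, with or without one capacity constraint, has an FPTAS for any number of customer classes, provided that the preference matrix has fixed rank.*

Corollary 7.6 of Mittal and Schulz (2013a) requires a fixed number of classes.

## 7. A Lower Bound for the General Framework

When $r=m$ and $\ell$ is comparable to $d$, (3) is no faster than the earlier scheme. We show that the assumption on the exact problem is not, by itself, enough to avoid this.

**Theorem 7.1.** *For every $m\ge3$, there is an $\epsilon_m>0$ such that the following holds for all large $n$. Let $d=mn$, and let $f_i$ count the ones in the $i$th block of $n$ coordinates. Consider a randomized algorithm that accesses $X$ only through exact queries. Suppose that, for every nonempty $X\subseteq\{0,1\}^d$, it finds a $(1+\epsilon_m)$-approximate minimizer of $\max_if_i$ with probability at least $2/3$. Then, in the worst case, it uses a coefficient larger than $n^{m-2}$ or makes more than $2^{\sqrt n}$ queries.*

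*Proof.* Constants may depend on $m$. Put

$$t=m^2,\qquad D=\lceil n^{1-1/m}\rceil,\qquad E=\lfloor2^{-t-1}D\rfloor.$$

We claim that there is a constant $\gamma\in(0,1]$ with the following property. Fix any $p\in\{0,\dots,n^{m-2}\}^d$, and draw $x^*$ uniformly from $\{0,1\}^d$. With probability $1-e^{-\Omega(D)}$, there is a binary $x'$ with

$$p\cdot x'=p\cdot x^*\qquad\text{and}\qquad f_i(x')\ge f_i(x^*)+\gamma n\ \text{ for some }i. \tag{7}$$

We use the sunflower lemma of Erdős and Rado (1960): among more than $t!(D-1)^t$ distinct sets of cardinality $t$, there are $D$ whose pairwise intersections all coincide.

Take any set of at least $n/2$ coordinates in one block. Its $t$-element subsets have at most $tn^{m-2}+1$ different weights under $p$, so $\Omega(n^{t-m+2})$ of them share a weight. This exceeds $t!D^t=O(n^{t-m})$. Take a sunflower among them and remove its common intersection. We obtain $D$ disjoint nonempty *petals*, of equal weight and of cardinality at most $t$. Call these a *bunch*. By repetition, each block contains $G=\lfloor n/(2tD)\rfloor$ disjoint bunches.

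Fix $k\le G$, and let $\omega_i$ be the petal weight of the $k$th bunch in block $i$. There are $\Omega(n^{m-1})$ vectors $\nu\in\{0,\dots,E\}^m$, but $\nu\cdot\omega$ takes only $O(n^{m-1-1/m})$ values. Subtract two vectors with the same value, and multiply the difference by a suitable positive integer. This gives $\nu^k\in\mathbb Z^m$ with

$$\nu^k\cdot\omega=0,\qquad E/2\le\|\nu^k\|_\infty\le E.$$

Some block $i_0$ has $\sum_k|\nu^k_{i_0}|\ge GE/(2m)\ge\gamma n$, for a constant $\gamma\in(0,1]$. Replacing $\nu^k$ by $-\nu^k$ where needed, we may assume that $\nu^k_{i_0}\ge0$ for all $k$.

On each petal, $x^*$ is identically zero with probability at least $2^{-t}$, and identically one with the same probability. Different petals are independent. By Chernoff's bound, with probability $1-e^{-\Omega(D)}$, every bunch has at least $E$ petals of each kind. In the $k$th bunch of block $i$, switch on $\nu^k_i$ all-zero petals if $\nu^k_i\ge0$, and switch off $|\nu^k_i|$ all-one petals otherwise. The resulting vector $x'$ satisfies (7), which proves the claim.

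Now let

$$X_0=\{x\in\{0,1\}^d:\max_if_i(x)\ge(1+\gamma)n/2\},\qquad\epsilon_m=\gamma/3.$$

With probability $1-o(1)$, every $f_i(x^*)$ is within $\gamma n/6$ of $n/2$. In that event, any $x'$ satisfying (7) lies in $X_0$. Moreover, $x^*$ is the only acceptable output for $X_0\cup\{x^*\}$, because $(1+\gamma/3)^2<1+\gamma$.

Suppose that an algorithm respects both bounds in the statement. Fix its random bits and run it on $X_0$. Apply the claim to each of its at most $2^{\sqrt n}$ queries. Since $D\ge n^{2/3}$, with probability $1-o(1)$ over $x^*$, all answers are the same for $X_0\cup\{x^*\}$ as for $X_0$. The output is then a fixed vector, which equals $x^*$ with probability $2^{-d}$. The average success probability is therefore $o(1)$, a contradiction. □

A pseudo-polynomial algorithm may spend time proportional to the largest coefficient of a query. In Theorem 7.1 we have $r=m$ and may take $\ell=mn$. Thus, in this model, the factor $\ell^{O(r)}$ cannot be replaced by $\ell^{o(r)}$, whatever dependence on $m$ and $\epsilon$ is allowed.

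The exponent of $1/\epsilon$ in part 1 of Theorem 4.3 must also be linear in $r$ if $h$ is known only through evaluations. Let $X$ choose one item from each of $r$ groups, so that $\ell=2$ and $f(X)=\{1,\dots,n\}^r$ with $n=\lfloor1/(2\epsilon)\rfloor$. For a hidden $b\in f(X)$, put

$$h(y)=\min\Big\{1+2\epsilon,\ \max_i\max\{y_i/b_i,\ b_i/y_i\}\Big\}.$$

This function satisfies (2) with $c=1$. It equals $1$ at $b$ and $1+2\epsilon$ elsewhere on $f(X)$, so finding an approximate minimizer takes $\Omega(n^r)$ evaluations.

## 8. Conclusion

For nonnegative linear objectives over a binary set with a pseudo-polynomial exact problem, the exponent of the approximation scheme need depend only on the rank of the objectives. The quantity raised to that exponent can involve the edge complexity in place of the dimension.

Two questions are left open here. The first is whether $(m/\epsilon)^{O(m)}$ can be reduced to $(1/\epsilon)^{O(m)}$ for spanning trees. The second is whether perfect matchings admit a scheme whose degree in the input size is independent of $m$. By Theorem 7.1, such a scheme would have to use more about matchings than the solvability of their exact problem.

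## Appendix

The first lemma is a form of the method of Frank and Wolfe (1956).

**Lemma A.1.** *In the setting of Lemma 3.5, with all $Q_t$ nonempty, we can compute a rational vector whose Euclidean norm lies in $[\rho,\rho+\epsilon/d]$, in time polynomial in $|\pi|$, $q$, and $1/\epsilon$.*

*Proof.* Let $C=\{\frac1q\sum_tB(y^t-z^t):y^t\in Q_t\}$. This set is convex, its minimum norm is $\rho$, and all its points have norm at most $D=d\sqrt r$.

Set $\sigma_0=0$. Given $\sigma_k$, let $b$ minimize $\sigma_k\cdot b$ over $C$, and set $\sigma_{k+1}=\sigma_k+b$. We obtain $b$ by finding an optimal vertex in each $Q_t$. The entries of $\sigma_k$ are therefore multiples of $\epsilon/(dq)$ with absolute value at most $kd$. After scaling, the objective $B^{\mathsf T}\sigma_k$ has polynomially bounded integer coefficients, so Lemma 2.3 applies.

Comparing $b$ with a point of minimum norm gives $\sigma_k\cdot b\le\rho\|\sigma_k\|_2$. Hence

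$$\|\sigma_{k+1}\|_2^2\le(\|\sigma_k\|_2+\rho)^2+D^2.$$

By induction, $\|\sigma_k\|_2\le k\rho+D\sqrt k$. Since $\sigma_k/k\in C$, this vector has the required norm for $k=rd^4/\epsilon^2$. □

The second lemma is the existence of a barycentric spanner (Awerbuch and Kleinberg 2008).

**Lemma A.2.** *Let $B$ have at least $r$ rows and rank at most $r$. There is a set $I$ of $r$ rows such that $\|Bv\|_\infty\le r\|B_Iv\|_\infty$ for all $v$.*

*Proof.* Among the sets of rows that form a basis of the row space, choose one that spans a parallelepiped of maximum volume. By Cramer's rule, every row is a combination of the chosen rows with coefficients in $[-1,1]$. If fewer than $r$ rows were chosen, add others arbitrarily. □
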